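# Loss Spikes Turn Deterministic Adam into a Random Walk

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam produces loss spikes even on a quadratic loss with exact gradients. The mechanism of one spike is understood: the second moment decays until the iteration is unstable, and a burst of large gradients restores it. Much less is known about the sequence of spikes, or about where it leaves the parameters. In this work, we determine both for rank-one least squares with momentum $\beta_1\in[3/4,1)$. As $\beta_2\to1$, the waiting times, heights and parameter displacements of successive spikes converge in law to a Markov chain in which every spike draws an independent uniform phase. The only random input to the algorithm is its starting point. With a positive stabilizer $\varepsilon$ and sufficiently varied features, the limiting solution performs a random walk on the set of interpolators. Half of the spikes then lower the test loss and half raise it, and their times and heights do not reveal which is which. The expected test loss nevertheless grows linearly in the number of spikes.

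## 1 Introduction

Training with Adam (Kingma & Ba, 2015) is often interrupted by loss spikes. Bai et al. (2025) traced them to a decoupling of the second moment $v_t$ from the squared gradient. They proved that a spike passes through five stages on a one-dimensional quadratic without momentum, and proposed a curvature test for its onset. In experiments, they also found that a spike can be *neutral*, *benign*, *malignant* or *catastrophic* for the test loss. All four types trigger the same test, and what separates them was left open.

The fifth stage leads back to the first, so the mechanism generates a whole sequence of spikes. Since the algorithm is deterministic, one might expect the size of each spike to fix the size of the next. On a convex quadratic, one might also expect all spikes to be neutral, since there is no other basin and no flatter minimum to reach. **How much does one spike determine about the following ones, and what do they do together to the solution?**

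We answer this question for rank-one least squares in the limit $\beta_2\to1$. Both expectations fail.

Our main contributions are:

(i) We describe a spike by an explicit delay formula and a burst that depends on one hidden phase. We prove that the description can be iterated indefinitely and that the dependence on the phase is nontrivial (see Sec. 4).

(ii) We prove that successive phases become independent and uniform. This gives the joint limit law of any number of spikes. The second moment left by one spike fixes the time of the next, but the waiting time after that is random (see Sec. 5).

(iii) We show that spikes displace the interpolating solution with independent fair signs. This determines when spikes are neutral and, for sufficiently varied features, how often they are benign or malignant (see Sec. 6).

## 2 Related Works

**Adam on Quadratics.** The stability threshold for the preconditioned Hessian is due to Cohen et al. (2022). Bock & Weiß (2019) found period-two orbits, and averaged flows describe oscillations near the threshold (Cohen et al., 2025; Regis & Chewi, 2026). Loh et al. (2026) proved trapping bounds for RMSProp and found chaotic motion numerically. The closest rigorous work is that of Fong & Yang (2026), who study the rank-one model with momentum and prove that it is driven back toward the threshold. We use their scalar reduction, and (A.4) below is a form of their alignment argument. **These works do not give the law of successive spikes.**

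**Loss Spike Analysis.** Ma et al. (2022) and Tang et al. (2026) mapped the hyperparameters at which spikes occur, and the latter measured their periods. Gess & Heydecker (2026) study spikes caused by sampling noise in SGD. Tian & Paquette (2026) report that simulated spike positions vary with the seed. It is also known that Adam's preconditioner can move parameters orthogonally to all gradients (Stollenwerk & Stollenwerk, 2025). **To our knowledge, diffusion caused by spikes alone, with exact gradients, has not been established before.**

**Slow–Fast Dynamics.** Our delay formula is an instance of the classical entry–exit relation (Neishtadt, 1987; Baesens, 1991). Effectively random phases are familiar from passages through resonance (Dolgopyat, 2012; Gao et al., 2023). From that literature we take the idea of following short curves of initial states. We also borrow the approximation of maps by flows from backward error analysis (Hairer et al., 2006).

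## 3 Adam on Rank-One Least Squares

**Adam Algorithm.** Let $L(\theta)=\frac12\big(x^\top(\theta-\theta^*)\big)^2$, where $x\in\mathbb R^d$ has no zero entry. For $d=1$ this is the quadratic of Bai et al. For $d>1$ its minimizers form a hyperplane of interpolators. With $g_t=\nabla L(\theta_t)$, we consider
$$
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\quad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\quad \theta_{t+1}=\theta_t-\frac{\eta\, m_t}{\sqrt{v_t}+\varepsilon},
$$
with $m_{-1}=0$. As in their five-stage theorem, $v_0=g_0^2$ and there is no bias correction. Write $\beta=\beta_1$ and $\gamma=-\log\beta_2$. Throughout, we assume
$$
\tfrac34\le\beta<1,\qquad 0\le\varepsilon\le\varepsilon_0:=\frac{\eta(1-\beta)}{4(1+\beta)}\,\|x\|_1\min_i|x_i|. \tag{1}
$$

**Scalar Reduction.** Let $\rho_t=x^\top(\theta_t-\theta^*)$ and $r_t=\sqrt{1-\beta_2}\,\rho_t$. Then $m_t=(1-\beta)u_tx/\sqrt{1-\beta_2}$ and $v_t=w_tx^2$, where
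$$
u_t=\beta u_{t-1}+r_t,\qquad w_t=\beta_2w_{t-1}+r_t^2,\qquad r_{t+1}=r_t-h(w_t)u_t, \tag{2}
$$
$$
h(w)=\eta(1-\beta)\sum_i\frac{|x_i|}{\sqrt w+c_i},\qquad c_i=\frac{\varepsilon}{|x_i|}.
$$
We call $(Y_t,w_t)$ the *state*, with $Y_t=(u_t,u_{t-1})^\top$. Eliminating $r_t$ gives
$$
Y_{t+1}=B(w_t)Y_t,\qquad B(w)=\begin{pmatrix}1+\beta-h(w)&-\beta\\1&0\end{pmatrix}. \tag{3}
$$

**Stability Analysis.** Define $w_*<w_a<w_b$ by
$$
h(w_*)=2(1+\beta),\qquad h(w_a)=(1+\sqrt\beta)^2,\qquad h(w_b)=(1-\sqrt\beta)^2 .
$$
Condition (1) ensures that these levels exist and that $c_i\le\sqrt{w_*}$. The preconditioned Hessian of Bai et al. satisfies
$$
\lambda_{\max}(\hat H_t)=\lambda_{\rm grad}(\hat H_t)=\frac{h(w_t)}{\eta(1+\beta)},
$$
so $w_*$ corresponds to their threshold $2/\eta$.

Let $R(w)$ be the spectral radius of $B(w)$. On $(w_a,w_b)$ the eigenvalues are nonreal and $R=\sqrt\beta$. On $(0,w_a]$ they are $-R$ and $-\beta/R$, where
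$$
R+\beta/R=h(w)-1-\beta. \tag{4}
$$
On that interval $R$ is decreasing, and $R(w_*)=1$.

## 4 Analysis of a Single Spike

### 4.1 The Quiet Phase Sets the Time of the Spike

While the gradient is negligible, $\log w_t$ falls by $\gamma$ per step and $\log|Y_t|$ changes by about $\log R(w_t)$. A spike should become visible when the growth below $w_*$ has undone the contraction above it. For $W\in[w_a,w_b]$, we therefore define the *exit level* $E(W)\in(0,w_*)$ by
$$
\int_{E(W)}^{W}\log R(w)\,\frac{dw}{w}=0. \tag{5}
$$
The function $E$ is continuous, and on $(w_a,w_b)$ it is analytic with $E'<0$.

### 4.2 The Burst Depends on a Hidden Phase

The visible part of a spike is too short for $v_t$ to forget. It is governed by (2) with $\beta_2=1$, which is AdaGrad with momentum (compare Défossez et al., 2022). For $V\in(0,w_*)$ and $z\ne0$, the *burst* $(V,z)$ is the solution of this system on $\mathbb Z$ with
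$$
w_t\to V,\qquad (-R(V))^{-t}u_t\to z\qquad(t\to-\infty). \tag{6}
$$
Its final level, peak and displacement are
$$
\mathcal W=\lim_{t\to\infty}w_t,\qquad \mathcal P=\max_t\frac{r_t^2}{2},\qquad \mathcal K_i=-\eta(1-\beta)\operatorname{sign}(x_i)\sum_{t\in\mathbb Z}\frac{u_t}{\sqrt{w_t}+c_i}. \tag{7}
$$

**Proposition 4.1** (see App. A.2 for proof). *For $0<V\le E(w_a)$ and $z\neq0$, the burst exists, is unique, and satisfies $w_a<\mathcal W(V,z)<w_b$. The functions $\mathcal W$ and $\mathcal K$ are analytic in $(V,z,\varepsilon)$, the function $\mathcal P$ is continuous, and $x^\top\mathcal K=0$.*

Thus a burst always ends at a level to which (5) applies again.

Multiplying $z$ by $-R(V)$ only shifts time. The quantities (7) therefore depend on $z$ through a *phase* $U\in\mathbb R/\mathbb Z$, represented by $z=R(V)^{2U}$. Adding $\frac12$ to $U$ amounts to changing the sign of $z$. This preserves $\mathcal W$ and $\mathcal P$ and reverses $\mathcal K$.

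**Proposition 4.2** (see App. A.3 for proof). *There is a finite set $\mathcal E\subset(0,\varepsilon_0]$, depending on $\eta,\beta,x$, such that the following hold for $\varepsilon\notin\mathcal E$.*

*(i) For all but countably many $V\in(0,E(w_a))$, the function $\mathcal W(V,\cdot)$ is nonconstant on $(0,\infty)$.*

*(ii) If $\varepsilon>0$ and the $|x_i|$ are not all equal, then $\mathcal K(V,z)\ne0$ for almost every $(V,z)$.*

*(iii) There is an integer $d_0$, depending only on $\beta$, with the following property. If $\varepsilon>0$ and the $|x_i|$ take at least $d_0$ values, then $\mathcal K(V,z)\neq0$ for all $V\in[E(w_b),E(w_a)]$ and $z\ne0$.*

## 5 Markov Characterization of Loss Spikes in Adam

Let $U_1,U_2,\dots$ be independent uniform phases, independent of $W_0=\rho_0^2$. The limiting chain repeats three stages.

**Stage 1: Preconditioner Decay.** The level falls from $W_{k-1}$ to $V_k=E(W_{k-1})$. This takes rescaled time $T_k=\log(W_{k-1}/V_k)$.

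**Stage 2: Burst.** With $z_k=R(V_k)^{2U_k}$, the loss peaks at $P_k=\mathcal P(V_k,z_k)$ and the parameters move by $K_k=\mathcal K(V_k,z_k)$.

**Stage 3: Reset.** The level is restored to $W_k=\mathcal W(V_k,z_k)$.

For Adam itself, let $\sigma_k$ be the $k$-th time at which stability is lost, meaning $w_{t-1}>w_*\ge w_t$. Let $\tau_k$ be the $k$-th time at which it is regained, meaning $w_{t-1}\le w_*<w_t$, and put $\tau_0=0$. The *record* of spike $k$ is
$$
D_k^\gamma=\Big((1-\beta_2)(\tau_k-\tau_{k-1}),\ \ (1-\beta_2)\max L(\theta_t),\ \ \max w_t,\ \ \sqrt{1-\beta_2}\,(\theta_{\sigma_{k+1}}-\theta_{\sigma_k})\Big),
$$
where both maxima are over $\sigma_k\le t<\sigma_{k+1}$.

**Theorem 5.1** (**Limit Law of the Spike Sequence**; see App. A.6 for proof). *Fix $\eta,\beta_1,x,\varepsilon$ satisfying (1), with $\varepsilon\notin\mathcal E$. Let $\theta_0$ have a fixed law under which $\rho_0$ has a density and $\rho_0^2\in(w_a,w_b)$. For every $n$, as $\beta_2\to1$, the first $n$ records are defined with probability tending to one, and*
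$$
\big(\rho_0,\,(D_k^\gamma)_{k\le n}\big)\ \Longrightarrow\ \big(\rho_0,\,(T_k,P_k,W_k,K_k)_{k\le n}\big).
$$

**Remark 5.2** (**The Assumptions**). For $\beta_1=0.9$, the initial condition allows $\lambda_{\max}(\hat H_0)$ to be anywhere between $0.07\%$ and $99.93\%$ of $2/\eta$. For $L=\frac12\theta^2$ and $\varepsilon=0$, it covers $0.027\eta<|\theta_0|<37\eta$. The value $\varepsilon=0$ is never exceptional.

**Remark 5.3** (**What Can Be Predicted**). The waiting time $T_{k+1}$ is an explicit, strictly increasing function of $W_k$. A spike can therefore be forecast of order $1/(1-\beta_2)$ steps in advance. In contrast, $T_{k+2}$ has a density given $W_0,\dots,W_k$, by Prop. 4.2(i). The theorem applies to initial laws on arbitrarily short fixed intervals, so no fixed precision in $\theta_0$ removes this uncertainty.

## 6 Neutral, Benign and Malignant Spikes

Gradient descent, with or without momentum, stays on the line $\theta_0+\mathbb Rx$ and can reach only one interpolator. For Adam, put $M_n=K_1+\dots+K_n\in x^\perp$.

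For isotropic test inputs, the test loss is $L_{\rm test}(\theta)=\frac12\|\theta-\theta^*\|^2$. Adapting the terms of Bai et al., we call spike $n$ *benign*, *neutral* or *malignant* according as $\|M_n\|$ is smaller than, equal to or larger than $\|M_{n-1}\|$.

**Theorem 6.1** (**Random Walk on the Interpolators**; see App. A.7 for proof). *Under the assumptions of Thm. 5.1, $(1-\beta_2)L_{\rm test}(\theta_{\sigma_{n+1}})\Rightarrow\frac12\|M_n\|^2$, jointly for finitely many $n$. Moreover:*

*(i) If $\varepsilon=0$ or all $|x_i|$ are equal, then $M_n=0$ and every spike is neutral.*

*(ii) Otherwise, almost surely every $K_n$ is nonzero. We have $K_n=\varsigma_n\kappa_n$, where the $\varsigma_n$ are independent fair signs, independent of the entire sequence $(T_k,P_k,W_k,\kappa_k)_{k\geq 1}$.*

*(iii) If $\varepsilon>0$ and the $|x_i|$ take at least $d_0$ values, then there are $c,C>0$ such that, for all $n\ge1$ and $\delta>0$,*
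$$
cn\le\mathbb E\|M_n\|^2\le Cn,\qquad \mathbb P\big(\|M_n\|\le\delta\sqrt n\big)\le C(\delta+n^{-1/2}).
$$
*The fractions of benign and of malignant spikes among the first $n$ both tend to $\frac12$ in probability. More generally, any rule that labels the spikes benign or malignant using only $(T_k,P_k,W_k)_{k\ge1}$ has accuracy tending to $\frac12$ in probability.*

**Remark 6.2** (**The Diffusion Rate Does Not Depend on $\beta_2$**). The $T_k$ are bounded above and away from zero. In case (iii), $n$ spikes thus take of order $n/(1-\beta_2)$ steps and produce a test loss of the same order. Within this limit, lowering $\beta_2$ makes spikes smaller and more frequent, and the two effects cancel.

## 7 Conclusion and Discussion

We determined the limit law of Adam's spike sequence on rank-one least squares. The long quiet phase makes the time of the next spike predictable. It also amplifies small differences in $v_t$ into a new random phase. As a result, benign and malignant spikes can arise with no change of basin, no change of sharpness and no gradient noise.

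**Limitations.** (1) We let $\beta_2\to1$ before $n\to\infty$ and give no rate of convergence. Neither $\mathcal E$ nor $d_0$ is explicit. (2) The Hessian has rank one. In this case only $\varepsilon$ can rotate the update, so the displacement is small when $\varepsilon\ll\varepsilon_0$. In higher rank the update can rotate even when $\varepsilon=0$, and that case remains open. (3) We assume exact arithmetic. The loss between spikes is exponentially small in $1/(1-\beta_2)$, so rounding or noise can shorten the delay. (4) We report no experiments on neural networks.

## A Proofs of Theoretical Results

Constants $C$ may change from line to line and never depend on $\gamma$.

### A.1 Dynamics Near the Interpolators

For $V<w_*$ and $R=R(V)$, let $\Gamma=B(V)/(-R)$. Its eigenvalues are $1$ and $\beta/R^2<1$, so its nonnegative powers are bounded. It fixes $\mathbf e=(1,-1/R)^\top$.

**Lemma A.1.** *(a) For $V\in(0,w_*)$, $z\in\mathbb C$ and large $t_0$, exactly one solution of (2) with $\beta_2=1$ on $t\le-t_0$ satisfies (6). It is locally holomorphic in $(V,z,\varepsilon)$ and continuous in $h$.*

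*(b) Each state $(0,W)$ with $W>w_*$ has a complex neighborhood $\mathcal O$ and constants $C$ and $\vartheta<1$ with the following property. For $\gamma\ge0$ and $\gamma t\le1/C$, orbits starting in $\mathcal O$ satisfy*
$$
|Y_t|\le C\vartheta^t|Y_0|,\qquad |w_t-w_0|\le C(|Y_0|^2+\gamma t),\qquad \operatorname{Re}w_t>w_*. \tag{A.1}
$$

*Proof.* (a) Put $Z_t=(-R)^{-t}Y_t$. The recursion together with (6) is equivalent to
$$
Z_t=z\mathbf e-\frac1R\sum_{j<t}\Gamma^{t-1-j}\big(B(w_j)-B(V)\big)Z_j,\qquad w_j=V+\sum_{i\le j}r_i^2 .
$$
On any ball of bounded sequences $(Z_t)_{t\le-t_0}$, the first sum and its Lipschitz constant are $O(|R|^{-2t_0})$. The contraction principle with parameters gives (a).

(b) Since $R(W)<1$, some norm satisfies $\|B(w)\|\le\vartheta<1$ for all $w$ near $W$. Also $|w_t-w_{t-1}|\le C(\gamma+|Y_t|^2)$ there. Induction on $t$ gives (A.1). ∎

For real $z$, the solution in (a) extends to all times because $w_t\ge V>0$.

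Suppose a real orbit with $\beta_2=1$ converges to $(0,W)$ with $W>w_*$. Then it enters $\mathcal O$ in finite time, and so do all nearby orbits. Hence the limit $W$ and series such as (7) converge locally uniformly. They are analytic in the data and continuous in $h$. We refer to this as *stable dependence*.

### A.2 Proof of Proposition 4.1

Divide $w$ by $w_*$, and $r,u$ by $\sqrt{w_*}$, so that $w_*=1$. Since $c_i\le\sqrt{w_*}$,
$$
h(w)=2(1+\beta)\int\frac{d\nu(p)}{1+p(\sqrt w-1)} \tag{A.2}
$$
for a probability measure $\nu$ on $[\frac12,1]$. The proof works for every such $\nu$.

The function $h$ is decreasing and convex, and $\sqrt w\,h(w)$ is nondecreasing. Put $b(w)=h(w)-2(1+\beta)$. Comparison with $p=\frac12$ and $p=1$ gives
$$
|b(w)|\ge2(1+\beta)\frac{|1-w|}{(1+\sqrt w)^2},\qquad b(w)\le4(w^{-1/2}-1)\ \text{ for }w\le1. \tag{A.3}
$$
Write $h_t,b_t,R_t$ for the values at $w_t$.

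**Step 1 (The burst ends below $w_b$).** As in Ward et al. (2019), we split at the time when the step size becomes small. From (2),
$$
r_{t+1}^2-r_t^2=-h_t(r_t^2+u_t^2-\beta^2u_{t-1}^2)+h_t^2u_t^2 .
$$
Let $k=1-\beta^2$ and $h(\hat w)=k$. Summing over $t\le n$ and using $h_t\le h_{t-1}$ yields
$$
h_n(w_n-V)\le\sum_{t\le n}h_tr_t^2\le\sum_{t\le n}h_t(h_t-k)u_t^2\le\sum_{t\le n,\ w_t<\hat w}h_t^2u_t^2 .
$$
Since $h_tu_t=r_t-r_{t+1}$, all terms of the last sum except the final one add up to at most $4\hat w$. By Cauchy–Schwarz, $u_t^2\le w_t/k$, so the final term is at most $k\hat w$. Thus $h_n(w_n-V)\le5\hat w$.

If $w_n=a^2\hat w$ with $a\ge1$, then $h_n\ge k/a$. Hence $a-1/a\le5/k$, and $a\le6/k$. Consequently, for all $n$,
$$
h_n\ge k^2/6>(1-\sqrt\beta)^2 .
$$
So $w_t$ increases to a limit $W<w_b$. The sequences $r$ and $u$ are square summable.

**Step 2 (Alternation).** By symmetry take $z>0$. Let $\psi_t=(-1)^tu_t$ and $q_t=\psi_{t+1}/\psi_t$. As long as $w_t\le w_a$, equations (3) and (4) give $q_t=R_t+\beta/R_t-\beta/q_{t-1}$. Since $R_t$ is nonincreasing, for $q_{t-1}>0$ we get
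$$
(R_t-q_t)_+\le\frac{\beta\,(R_{t-1}-q_{t-1})_+}{q_{t-1}R_{t-1}},\qquad (q_t-R(V))_+\le\frac{\beta\,(q_{t-1}-R(V))_+}{q_{t-1}R(V)} .
$$
As $t\to-\infty$, both left sides tend to zero, and both multipliers tend to $\beta/R(V)^2<1$. The left sides therefore vanish for very negative $t$, and then by induction. Since $|r_t|=\psi_t+\beta\psi_{t-1}$, we obtain
$$
\psi_t>0,\qquad R_t\le q_t\le R(V),\qquad |r_{t+1}|\ge R_t|r_t|>0\qquad\text{whenever }w_t\le w_a. \tag{A.4}
$$

Suppose from now on, for contradiction, that $W\le w_a$. Put $\Delta=w_a-1$ and
$$
D=-b(w_a)=(1-\sqrt\beta)^2\in\big[\tfrac14(1-\beta)^2,\ 0.018\big].
$$
By (A.3), $(\sqrt{w_a}-1)/(\sqrt{w_a}+1)\le0.018/3.5$, so $\Delta\le0.021$. Equation (4) can be written as
$$
(R-1)(R-\beta)=bR. \tag{A.5}
$$

**Step 3 (The burst starts near the threshold).** By (A.4), $|r_t|$ is nondecreasing up to the first time $\tau$ with $w_\tau>1$. In particular, $\tau$ is finite. Afterwards $r_{t+1}^2\ge\beta r_t^2$, so
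$$
\Delta\ge\sum_{t>\tau}r_t^2\ge3r_\tau^2.
$$
Hence $r_t^2\le\Delta/3$ for all $t\le\tau$.

Summing $r_{t+1}^2-r_t^2\ge(R_t^2-1)r_t^2$ gives $\sum_t(R_t^2-1)r_t^2\le0$. The negative terms have $t\ge\tau$, and their absolute values total at most $\frac43(1-\beta)\Delta$.

If $w_t\le1-3\Delta$, convexity gives $b_t\ge3D$. Then (A.5) gives $R_t-1\ge(1-\beta)/2$, so $R_t^2-1\ge1-\beta$. If $V<1-5\Delta$, these terms would total more than $\frac53(1-\beta)\Delta$, which is impossible.

Therefore $V\ge0.89$. By (A.3), $b(V)\le\frac12$, and (A.5) gives $R(V)\le2$.

**Step 4 (Two summation identities).** Let $\psi'_t=\psi_t-\psi_{t-1}$ and $Q=\sum_t(\psi_t')^2>0$. Equation (3) reads $\psi'_{t+1}-\beta\psi'_t=b_t\psi_t$. Multiply by $\psi_t$, or by $\psi_{t+1}-\psi_{t-1}$, and sum over $\mathbb Z$:
$$
\sum b_t\psi_t^2=-\frac{1+\beta}2Q,
$$
$$
\sum(b_{t-1}-b_t)\psi_t\psi_{t-1}=(1-\beta)\Big(Q+\sum\psi'_t\psi'_{t+1}\Big)\le2(1-\beta)Q .
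$$
We also have $r_t^2=(1+\beta)(\psi_t^2+\beta\psi_{t-1}^2)-\beta(\psi_t')^2$, together with $\psi_t\le2\psi_{t-1}$ and $b_t\ge-D$. Since $b$ is decreasing,
$$
\begin{aligned}
\int_V^Wb(w)\,dw&\le\sum b_{t-1}r_t^2\\
&=(1+\beta)^2\sum b_t\psi_t^2+(1+\beta)\sum(b_{t-1}-b_t)\psi_t^2-\beta\sum b_{t-1}(\psi_t')^2\\
&\le\Big(-\tfrac12(1+\beta)^3+4(1-\beta^2)+D\Big)Q<0 .
\end{aligned}
$$

**Step 5 (Comparison with the delay integral).** On $[V,w_a]$, equation (A.5) gives
$$
b-\frac{(1-\beta)(R-1)}{w}=(1-\beta)(R-1)\left[\frac{\beta\, b}{(1-\beta)(R-\beta)}-\frac{1-w}{w}\right].
$$
Both fractions in the bracket have the sign of $R-1$. By (A.3), the first has absolute value at least
$$
\frac{3}{1.25}\cdot\frac{3.5}{4.05}\,|1-w|\ \ge\ 2|1-w|\ \ge\ \frac{|1-w|}{w}.
$$
Hence $b\ge(1-\beta)(R-1)/w\ge(1-\beta)(\log R)/w$.

Step 4 now gives $\int_V^W\log R\,dw/w<0$. Since $W>1$, the same holds with upper limit $w_a$. This contradicts $V\le E(w_a)$, so $W>w_a$.

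The regularity claims follow from stable dependence. Finally, $x^\top\mathcal K=\sum_t(r_{t+1}-r_t)=0$. ∎

### A.3 Proof of Proposition 4.2

**Step 1 (Very unstable bursts at $\varepsilon=0$).** Rescale so that $h(w)=w^{-1/2}$. Then $w_*<\frac12$.

For $s>0$, consider the orbit with $\beta_2=1$ starting from $(u_1,u_0,w_1)=(-s,0,s^2)$. Step 1 of App. A.2, with the boundary term $r_1^2$, gives $\sqrt{w_n}\le5\hat w+s^2$. So the orbit converges to a state $(0,W^\circ(s))$. Since $r_2=1-s$,
$$
W^\circ(s)\ge s^2+(1-s)^2\ge\tfrac12>w_* .
$$
By stable dependence, $W^\circ$ is analytic on $(0,\infty)$. It is unbounded, so it is nonconstant on $(0,1)$.

Now fix $a>0$ and let $V\to0$. By continuity and time shifts, we can choose $z>0$ so that the burst has $w_0=(1+a^2)V$. By (A.4), the ratios $|u_t/u_{t-1}|$ and $|r_t/r_{t-1}|$ tend to infinity uniformly in $t\le0$. Therefore $u_0\sim r_0\sim a\sqrt V$, and
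$$
(u_1,u_0,w_1)\to(-s,0,s^2),\qquad s=a/\sqrt{1+a^2}.
$$
It follows that $\mathcal W(V,z)\to W^\circ(s)$.

Consider also $\sum_tu_t/w_t$. The term $t=0$ is of order $V^{-1/2}$. The earlier terms sum to $o(V^{-1/2})$, and the later ones to $O(1)$. So for arbitrarily small $V$ there are $z,z'>0$ with
$$
\mathcal W(V,z)\ne\mathcal W(V,z'),\qquad \sum_tu_t/w_t\ne0\ \text{ along the burst }(V,z). \tag{A.6}
$$

**Step 2 (Continuation in $\varepsilon$).** Return to the original units. Fix $V,z,z'$ as in (A.6), with $V<E(w_a)$ for every $\varepsilon\in[0,\varepsilon_0]$. The functions
$$
\mathcal W(V,z)-\mathcal W(V,z'),\qquad S_{ij}=\sum_t\frac{u_t}{(\sqrt{w_t}+c_i)(\sqrt{w_t}+c_j)}
$$
are analytic in $\varepsilon$ on $[0,\varepsilon_0]$ and nonzero at $0$. Let $\mathcal E$ be the finite set of their zeros. Part (i) follows from analyticity in $V$.

For (ii), put $S(c)=\sum_tu_t/(\sqrt{w_t}+c)$. If $c_i\neq c_j$, then $S(c_i)-S(c_j)=(c_j-c_i)S_{ij}\ne0$. So the analytic function $\mathcal K$ is not identically zero on $(0,E(w_a))\times(0,\infty)$, and its zero set is null.

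**Step 3 (Counting zeros).** Normalize as in App. A.2, so that the $c_i$ lie in $(0,1]$. The triples $(\nu,V,U)$ with $V\in[E(w_b),E(w_a)]$ form a compact set, with the weak topology on $\nu$. The function $S$ is holomorphic on a fixed neighborhood of $[0,1]$ and depends continuously on the triple.

For each triple, $S$ is meromorphic on $\mathbb C\setminus\{-\sqrt V,-\sqrt{\mathcal W}\}$. By (A.4), for very negative $t$ the value $w_t$ is taken only once and $u_t\ne0$. So $S$ has a pole at $-\sqrt{w_t}$, and $S\not\equiv0$.

By Hurwitz's theorem and compactness, the number of zeros of $S$ in $[0,1]$ is less than some $d_0(\beta)$. Since $\mathcal K=0$ requires $S(c_i)=0$ for every $i$, part (iii) follows. ∎

### A.4 A Linear Estimate for the Quiet Phase

The substitution $u_t=(-\sqrt\beta)^ty_t$, $s=-\log w$ replaces $B(w)$ by
$$
A(s)=\begin{pmatrix}a(s)&-1\\1&0\end{pmatrix},\qquad a(s)=\frac{h(e^{-s})-1-\beta}{\sqrt\beta}.
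$$
Its spectral radius is $\lambda(s)=R(e^{-s})/\sqrt\beta$. We have $a'>0$, and $a=2$ at $s_a=-\log w_a$.

Fix a compact interval $I$ on which $a>-2$, with $s_a$ in its interior. On $I$, the function $\lambda$ is nondecreasing and $A$ has no eigenvalue in $(-\infty,0]$. We define $A^\xi=\exp(\xi\log A)$ by the principal logarithm. For $s_j=s+j\gamma$ with $s_0,s_n\in I$, put
$$
\Phi_n(s)=A(s_{n-1})\cdots A(s_0),\qquad \Lambda_n(s)=\prod_{j<n}\lambda(s_j).
$$

**Lemma A.2.** *There are constants $C_0$ and $k$ such that the following hold for small $\gamma$.*

*(a) $\gamma^{C_0}\Lambda_n\le\|\Phi_n\|\le\gamma^{-C_0}\Lambda_n$.*

*(b) Let $\xi$ range over a bounded subset of $\mathbb C$, and let $\tilde A_j=A(s_j+\gamma\xi)+O(\gamma^k)$. Then, uniformly,*
$$
\tilde A_{n-1}\cdots\tilde A_0=A(s_n)^{\xi}\,\Phi_n\,A(s_0)^{-\xi}+O(\gamma)\|\Phi_n\| .
$$

*(c) If $s_0<s_a$ and $s_n\to\bar s>s_a$ as $\gamma\to0$, every limit point of $\Phi_n/\|\Phi_n\|$ has range spanned by $(1,1/\lambda(\bar s))^\top$.*

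*Proof.* **(a)** Diagonalize $A(s)$ by the matrix $Q(s)$ with columns $(\lambda_\pm(s),1)^\top$, where $\lambda_\pm$ are its eigenvalues. Then $\|Q\|\le C$ and $\|Q^{-1}\|+\|Q'\|\le C|s-s_a|^{-1/2}$. Hence
$$
\|Q(s+\gamma)^{-1}Q(s)\|\le1+\frac{C\gamma}{|s-s_a|}\qquad\text{for }|s-s_a|\ge2\gamma .
$$
The product of these bounds is at most a power of $1/\gamma$. Only boundedly many $s_j$ lie closer to $s_a$. This proves the upper bound.

For the lower bound, write $\Phi_n=\Phi''\Phi'$, where $\Phi'$ contains the factors with $s_j<s_a$. Both matrices have determinant one, so each has the same norm as its inverse. In particular, $\|(\Phi')^{\pm1}\|\le\gamma^{-C_0}$.

Solve $y_{j-1}=a(s_j)y_j-y_{j+1}$ backward from $(y_n,y_{n-1})=(0,1)$. For $s_j\ge s_a$ we have $a=\lambda+1/\lambda$, and induction gives $y_{j-1}/y_j\ge\lambda(s_j)$. So $\|\Phi''\|\ge\Lambda_n$, which proves the lower bound.

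**(b)** We first construct $G_\gamma=G_0+\gamma G_1+\dots+\gamma^{k-1}G_{k-1}$, holomorphic near $I$, such that the propagator $\Psi$ of $\gamma\,dy/ds=G_\gamma(s)y$ satisfies
$$
\Psi(s+\gamma,s)=A(s)+O(\gamma^k).
$$
The left side is the time-one map of $dy/d\tau=G_\gamma(s+\gamma\tau)y$, so it is holomorphic in $(s,\gamma)$.

Take $G_0=\log A$. Adding $\gamma^jG_j$ changes the coefficient of $\gamma^j$ by $D\exp(G_0)[G_j]$ and leaves lower coefficients unchanged. The map $D\exp(G_0)$ is invertible, because the eigenvalues of $G_0$ have imaginary parts in $(-\pi,\pi)$. So the $G_j$ can be chosen in turn.

Put $\Psi_j=\Psi(s_j+\gamma\xi,s_j)=A(s_j)^\xi+O(\gamma)$. The composition rule for propagators gives
$$
\Psi_{j+1}^{-1}\tilde A_j\Psi_j=A(s_j)+O(\gamma^k).
$$
Expand the product of these matrices, and apply (a) to each unperturbed block. Its distance from $\Phi_n$ is at most
$$
\gamma^{-C_0}\Lambda_n\big((1+C\gamma^{k-C_0})^n-1\big)=O(\gamma^{k-3C_0-1})\|\Phi_n\|,
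$$
since $n=O(1/\gamma)$. Any integer $k\ge3C_0+2$ gives (b).

**(c)** Apply the factors of $\Phi''$ to $(1,0)^\top$ or to $(1,1)^\top$. The ratios $\mu_j=y_{j+1}/y_j$ satisfy $\mu_j=a(s_j)-1/\mu_{j-1}\ge1$. Hence
$$
|\mu_j-\lambda(s_j)|\le|\mu_{j-1}-\lambda(s_j)|/\lambda(s_j),
$$
and the final ratios tend to $\lambda(\bar s)$. So the limit points of $\Phi''/\|\Phi''\|$ have the stated range.

The second singular value of $\Phi''$ is at most $1/\Lambda_n\le e^{-c/\gamma}$. Thus $\Phi''$ is exponentially close to a rank-one matrix whose range tends to the stated line. Right multiplication by $\Phi'$ preserves this property. ∎

### A.5 From One Spike to the Next

Fix a sequence $\gamma\to0$. A *family* consists of initial states $(Y_0^\gamma(\zeta),w_0^\gamma(\zeta))$, indexed by $\zeta$ in an open interval $J$, with three properties.

1. The states are real on $J$. They extend holomorphically to a fixed complex neighborhood of $J$, with values in a set $\mathcal O$ from Lemma A.1(b).
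2. On that neighborhood, $w_0^\gamma$ converges uniformly, and $Y_0^\gamma/\delta_\gamma$ converges uniformly to a nowhere vanishing limit. Here either $\delta_\gamma\equiv1$ or $\delta_\gamma=\sqrt{1-\beta_2}$.
3. The analytic function $W(\zeta)=\lim_{t\to\infty}\lim_{\gamma\to0}w_t^\gamma(\zeta)$ is nonconstant and maps $J$ into $(w_a,w_b)$.

**Lemma A.3.** *Fix $\zeta\in J$ with $W'(\zeta)\ne0$. Put $W=W(\zeta)$, $V=E(W)$ and $R=R(V)$, and define $\omega\in(0,\pi)$ by $2\cos\omega=a(-\log W)$. Consider the orbits with parameter $\zeta-\gamma\xi W/W'(\zeta)$.*

*Every subsequence of $\gamma$ has a further subsequence, integers $N=N_\gamma$ with $\gamma N\to\log(W/V)$, and real constants $c\ne0$ and $\varphi$, such that the following hold with*
$$
z(\xi)=c\,(R/\sqrt\beta)^\xi\cos(\omega\xi+\varphi). \tag{A.7}
$$

*(i) For each fixed $t\in\mathbb Z$, the state at time $N+t$ converges to the state of the burst $(V,z(\xi))$ at time $t$. The convergence is uniform on a complex neighborhood of each real $\xi$. For $z=0$, the burst means the constant orbit.*

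*(ii) For real $\xi$,*
$$
\lim_{t_0\to\infty}\ \limsup_{\gamma\to0}\sum_{t=t_0}^{N-t_0}|Y_t|=0 .
$$
*For large $t_0$ and small $\gamma$, the level $w_t$ crosses $w_*$ exactly once in $[0,N-t_0]$, at a time of order $1/\gamma$.*

*Proof.* Let $\ell=2\lfloor\gamma^{-1/3}\rfloor$. Then $\gamma\ell^2\to0$, while any quantity exponentially small in $\ell$ is smaller than every power of $\gamma$. The estimates below are uniform for $\xi$ in a fixed complex disc.

**Stage 1 (Entry).** By (A.1), $w_\ell^\gamma(\cdot)\to W(\cdot)$ uniformly near $\zeta$. Put $s=-\log w^\gamma_\ell(\zeta)$. Cauchy's estimates show that the orbit indexed by $\xi$ satisfies
$$
-\log w_\ell=s+\gamma(\xi+o(1)),\qquad w_t=w_t^\gamma(\zeta)+O(\gamma)\quad(t\le\ell).
$$
At $\xi=0$, the matrix $B(w_\ell)/\sqrt\beta$ is conjugate to a rotation by a uniformly well-conditioned matrix. Also $\sum_{t\le\ell}|w_t-w_\ell|\le C(1+\gamma\ell^2)$. So all products of consecutive matrices $B(w_t)/\sqrt\beta$ with $t<\ell$ are bounded. Their inverses are bounded too, since the determinants equal one. It follows that
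$$
|Y_\ell^\gamma(\zeta)|\asymp\delta_\gamma\beta^{\ell/2},\qquad Y_\ell=Y_\ell^\gamma(\zeta)+O(\gamma\ell)\,|Y_\ell^\gamma(\zeta)| .
$$

**Stage 2 (Quiet phase).** Choose $I$ with $[-\log W,-\log V]$ in its interior. Put $p_n=|Y^\gamma_\ell(\zeta)|\,\beta^{n/2}\|\Phi_n(s)\|$. By Lemma A.2(a), uniformly in $n$,
$$
\gamma\log p_n=\int_{e^{-s_n}}^{W}\log R(w)\,\frac{dw}{w}+o(1).
$$
Let $\bar n$ be the first $n$ with $e^{-s_n}<w_*$ and $p_nR(e^{-s_n})^\ell\ge1$. Put $V_\gamma=e^{-s_{\bar n}}$ and $R_\gamma=R(V_\gamma)$. By (5), $V_\gamma\to V$. Consecutive values of $p_nR(e^{-s_n})^\ell$ have bounded ratio, so
$$
1\le p_{\bar n}R_\gamma^\ell\le C.
$$

The sequence $\beta^{n/2}\Lambda_n$ is log-convex. Hence $p_n\le\gamma^{-2C_0}\max(p_0,p_{\bar n})$ for $n\le\bar n$, and this is smaller than every power of $\gamma$.

Suppose $|Y_{\ell+j}|\le\gamma^{k+1}$ for all $j\le n$, where $n<\bar n$. Then $w_{\ell+j}=e^{-j\gamma}w_\ell+O(\gamma^k)$ for these $j$. Lemma A.2(b) gives $|Y_{\ell+n+1}|\le Cp_{n+1}\le\gamma^{k+1}$. By induction, this bound holds up to $\bar n$. In particular, for real $\xi$ the level $w_t$ decreases strictly throughout this stage.

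Pass to a subsequence along which $(-1)^{\bar n}p_{\bar n}R_\gamma^\ell$, $\Phi_{\bar n}/\|\Phi_{\bar n}\|$ and the direction of $Y_\ell^\gamma(\zeta)$ all converge. Lemma A.2(b,c) gives
$$
R_\gamma^\ell\,Y_{\ell+\bar n}\ \to\ (R/\sqrt\beta)^\xi\,\big(f_1^\top A(-\log W)^{-\xi}f_2\big)\,\mathbf e
$$
for some nonzero real vectors $f_1,f_2$. The matrix $A(-\log W)$ is conjugate over $\mathbb R$ to the rotation by $\omega$. So the limit is $z(\xi)\mathbf e$, with $z$ of the form (A.7).

**Stage 3 (Exit).** Let $N=\bar n+2\ell$ and $Z_t=(-R_\gamma)^{-t}Y_{N+t}$. Then $Z_{-\ell}\to z(\xi)\mathbf e$. For $-\ell\le t\le-t_0$, as long as $Z$ stays bounded,
$$
w_{N+t}=V_\gamma+O(\gamma\ell+R_\gamma^{2t}),\qquad Z_{t+1}=\big(\Gamma_\gamma+O(\gamma\ell+R_\gamma^{2t})\big)Z_t .
$$
Here $\Gamma_\gamma=B(V_\gamma)/(-R_\gamma)$ has uniformly bounded powers. For large $t_0$, induction therefore gives
$$
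Z_t=z(\xi)\mathbf e+o(1)+O(R_\gamma^{2t}),\qquad-\ell\le t\le-t_0 .
$$
Every limit point of the shifted orbits thus solves (2) with $\beta_2=1$ and satisfies (6). The same is true along any sequence $\xi_\gamma\to\xi$. Uniqueness in Lemma A.1(a) proves (i) for $t\le-t_0$. Any later fixed time is reached by finitely many steps of a map that is holomorphic near the real orbit.

For (ii), the three stages contribute $O(\vartheta^{t_0})$, $O(\gamma^k)$ and $O(R_\gamma^{-t_0})$ to the sum. The level is above $w_*$ in Stage 1, strictly decreasing in Stage 2, and below $w_*$ in Stage 3. ∎

### A.6 Proof of Theorem 5.1

Let $F$ be a bounded Lipschitz function of $n$ records. For a family, put $f_\gamma(\zeta)=F(D_1^\gamma,\dots,D_n^\gamma)$, with value $0$ if some record is undefined. Let $g(W)$ be the expectation of $F$ for the chain started at $W_0=W$. We prove the following by induction on $n$.

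*Claim. For every family, $f_\gamma\to g\circ W$ weak-$*$ in $L^\infty(J)$.*

The case $n=0$ is trivial. Assume the claim for $n-1$.

**Step 1 (Exceptional parameters).** With the notation of Lemma A.3, put
$$
\alpha(W)=\frac\pi\omega\Big(1+\frac{\log(1/\sqrt\beta)}{\log R}\Big).
$$
Both $\omega$ and $R=R(E(W))$ increase strictly with $W$, so $\alpha$ is strictly decreasing. By Prop. 4.2(i) and analyticity of $W(\cdot)$, all but countably many $\zeta$ satisfy the following three conditions:

- $W'(\zeta)\ne0$;
- $\alpha(W(\zeta))$ is irrational;
- $\mathcal W(V,\cdot)$ is nonconstant.

Fix such a $\zeta$, and a subsequence as in Lemma A.3.

**Step 2 (A spike produces a new family).** Suppose $\xi_0$ is real and $z(\xi_0)\ne0$. Take $t_0$ large. By Prop. 4.1 and Lemma A.3(i), the states at time $N+t_0$, indexed by $\xi$ near $\xi_0$, form a family with $\delta_\gamma=1$. Indeed, the limiting $Y$ is nonzero because $B$ is invertible. The final level $\mathcal W(V,z(\xi))$ is nonconstant and lies in $(w_a,w_b)$.

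By (A.4), the level of a burst increases strictly until it exceeds $w_a$. So there is exactly one upward crossing near time $N$, and $\tau_1=N+O(1)$.

Apply Lemma A.3(ii) to the old family. Apply it also to the new family, at each point where the derivative of its final level is nonzero. This shows that $\sigma_2$ is finite. It also shows that the parts of $[\sigma_1,\sigma_2)$ far from $N$ contribute negligibly to the record. Hence, for almost every $\xi$,
$$
D_1^\gamma\to\big(\log(W/V),\ \mathcal P(V,z(\xi)),\ \mathcal W(V,z(\xi)),\ \mathcal K(V,z(\xi))\big).
$$
The remaining records are those of the new family, up to $O(1)$ steps in the first waiting time.

The limit of $D_1^\gamma$ is continuous in $\xi$. We can therefore approximate it by a piecewise constant function and apply the induction hypothesis on each piece. Since $z$ has finitely many zeros in any interval $[-X,X]$, we obtain
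$$
\frac1{2X}\int_{-X}^Xf_\gamma\Big(\zeta-\frac{\gamma\xi W}{W'(\zeta)}\Big)d\xi\ \longrightarrow\ \frac1{2X}\int_{-X}^X\bar F(U(\xi))\,d\xi . \tag{A.8}
$$
Here $U(\xi)$ is the phase of $z(\xi)$, and $\bar F(U)$ is the expectation of $F$ given $W_0=W$ and $U_1=U$. The function $\bar F$ is continuous on $\mathbb R/\mathbb Z$ and has mean $g(W)$.

**Step 3 (The phase equidistributes).** By (A.7), $U(\xi+2\pi/\omega)=U(\xi)+\alpha$. Averages of a continuous function along an irrational rotation converge uniformly to its mean. So the right side of (A.8) tends to $g(W)$ as $X\to\infty$, uniformly in $c$ and $\varphi$.

This uniformity removes the dependence on the subsequence. After rescaling $\xi$, we have for almost every $\zeta$
$$
\lim_{X\to\infty}\limsup_{\gamma\to0}\left|\frac1{2X}\int_{-X}^Xf_\gamma(\zeta+\gamma\xi)\,d\xi-g(W(\zeta))\right|=0 .
$$

**Step 4 (Averaging).** Integrate the local average above over a compact subinterval of $J$. The result differs from the integral of $f_\gamma$ by $O(\gamma X)$. Apply Fatou's lemma for the upper limit as $\gamma\to0$, and then dominated convergence as $X\to\infty$. This shows that the integral of $f_\gamma-g\circ W$ over every such subinterval tends to zero. The functions are uniformly bounded, so the claim follows.

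Finally, Adam starts from $Y_0=(\sqrt{1-\beta_2}\,\rho_0,0)^\top$ and $w_0=\rho_0^2$. Locally in $\zeta=\rho_0$, this is a family with $W(\zeta)=\zeta^2$. Integrate the claim against the density of $\rho_0$ times any bounded function of $\rho_0$. This gives the joint convergence. Taking $F\equiv1$ shows that the records are defined with probability tending to one. ∎

### A.7 Proof of Theorem 6.1

For the initial family, $Y_0\to0$. By (A.1) and Lemma A.3(ii), $\sqrt{1-\beta_2}\,(\theta_{\sigma_1}-\theta^*)\to0$. The convergence of the test loss then follows from Thm. 5.1.

**Part (i).** All $c_i$ coincide, so $\mathcal K$ is a multiple of $\operatorname{sign}(x)$. Since $x^\top\mathcal K=0$, it vanishes.

**Part (ii).** A nonconstant analytic function on a connected open set maps laws with densities to laws with densities. By Prop. 4.2(i) and induction, every $(V_n,z_n)$ has a density. So $K_n\ne0$ almost surely, by Prop. 4.2(ii).

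Write $U_n=U_n'+(1-\varsigma_n)/4$, with $U'_n\in[0,\frac12)$ and $\varsigma_n=\pm1$. Let $\kappa_n$ be the displacement at $(V_n,U_n')$. By the symmetry in Sec. 4.2, $K_n=\varsigma_n\kappa_n$, and the sequence $(T_k,P_k,W_k,\kappa_k)$ depends only on $W_0$ and $(U_k')$. The signs are fair, independent, and independent of these variables.

**Part (iii).** Condition on $W_0$ and $(U'_k)$. By Prop. 4.2(iii) and compactness, $c_1\le\|\kappa_n\|\le C_1$ for deterministic positive constants. Since $\mathbb E\|M_n\|^2=\sum_{j\le n}\mathbb E\|\kappa_j\|^2$, the moment bounds follow.

We use the following form of the Littlewood–Offord inequality (Erdős, 1945). If at least $q\geq1$ of the real numbers $a_j$ satisfy $|a_j|\ge a>0$, then
$$
\mathbb P\Big(\Big|\sum_j\varsigma_ja_j\Big|\le t\Big)\le\frac{C(1+t/a)}{\sqrt q}. \tag{A.9}
$$
Partition the shell $\{c_1\le\|\kappa\|\le C_1\}$ into a fixed number $m$ of cells, so that $\kappa^\top\kappa'\ge c_1^2/2$ within each cell. Some cell contains at least $n/m$ of $\kappa_1,\dots,\kappa_n$. Project $M_n$ onto a vector of that cell. Then (A.9) gives $\mathbb P(\|M_n\|\le\delta\sqrt n)\le C(\delta+n^{-1/2})$.

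For the last assertions, write
$$
\|M_j\|^2-\|M_{j-1}\|^2=2\varsigma_j'\,|M_{j-1}^\top\kappa_j|+\|\kappa_j\|^2,\qquad \varsigma_j'=\varsigma_j\operatorname{sign}(M_{j-1}^\top\kappa_j),
$$
with $\operatorname{sign}0=1$. The $\varsigma_j'$ are again independent fair signs. Outside the event $\mathcal B_j=\{2|M_{j-1}^\top\kappa_j|\le\|\kappa_j\|^2\}$, spike $j$ is benign if $\varsigma_j'=-1$ and malignant if $\varsigma_j'=1$.

Let $q_j$ count the earlier displacements in the cell of $\kappa_j$. By (A.9), $\mathbb P(\mathcal B_j)\le C/\sqrt{1+q_j}$. Summing cell by cell gives $\sum_{j\le n}\mathbb P(\mathcal B_j)\le C\sqrt{mn}$. So the fraction of these exceptional spikes tends to zero in probability.

Under our conditioning, a labeling rule is a fixed sequence of labels. By the law of large numbers, it agrees with $(\varsigma_j')$ on a fraction of spikes tending to $\frac12$. The two constant rules give the frequencies of benign and malignant spikes. ∎
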